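\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathsf W}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Long-time concentration in two-layer neural networks\\ for arbitrary weight decay\\ via a width-free {\L}ojasiewicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a two-layer tanh, logistic or sine network of width $N$, trained by stochastic gradient descent (SGD) on finitely many inputs, with its mean-field limit. The ridge parameter $\lambda>0$ is arbitrary, the run may last $e^{o(N)}$ iterations, and no contractivity, nondegeneracy or convergence is assumed. We prove that the network can leave its mean-field limit only by outperforming it. Its regularized risk never exceeds the mean-field risk by more than $o(1)$. The largest Wasserstein distance between the two over the run is at most $o(1)$, plus a power of the amount by which the final risk falls below the limiting mean-field risk. This last term disappears when the mean-field flow ends at a local minimum, however degenerate. With logarithmically decaying steps, the bounds hold on the whole half-line. The main tool bounds the displacement of the weights by a power of the decrease in risk, uniformly in width and time, and is stable under small forcing.
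\end{abstract}

\section{Introduction}

Wide neural networks are often studied through their infinite-width limit. The value of such a study depends on how long a finite network stays close to that limit. We consider this question for regression with one hidden layer.

The data $(x_k,y_k)\in\R^d\times\R$ are i.i.d.\ with law $\pi$. A neuron is a vector $(a,w)\in\R\times\R^d=\R^D$, and the network with neurons $\theta^1,\dots,\theta^N$ predicts
\[
\hat y_\theta(x)=\frac1N\sum_{i=1}^N\sigma_*(\theta^i,x),\qquad \sigma_*((a,w),x)=a\,\sigma(w\cdot x).
\]
Biases are included by appending a constant coordinate to $x$. The neurons start i.i.d.\ with law $\mu_0$, independently of the data, and follow SGD for the square loss with weight decay $\lambda>0$ and step $\gamma=\alpha/N$:
\begin{equation}\label{eq:sgd}
\theta^i_{k+1}=(1-\gamma\lambda)\theta^i_k+\gamma\big(y_{k+1}-\hat y_{\theta_k}(x_{k+1})\big)\nabla_\theta\sigma_*(\theta^i_k,x_{k+1}).
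\end{equation}
Let $\mu^N_t$ be their empirical measure at step $\lfloor t/\gamma\rfloor$. As $N\to\infty$ it converges to the Wasserstein gradient flow $\bar\mu_t$ of the regularized risk $F$~\cite{MMN,CB,SS}. Gr\"onwall's lemma controls
\[
\Delta^N_t=\W_1(\mu^N_t,\bar\mu_t)
\]
only up to a time of order $\log N$.

Guillin, Nectoux and Stos~\cite{GNS} obtained bounds that do not depend on $t$, provided $\lambda$ is large enough to make the update a contraction. In that regime any two neurons approach each other exponentially fast, so training ends with a single neuron. Networks that learn several features lie below this threshold. There the risk can have saddle points, and uniform approximation can fail (Remark~\ref{rem:example}).

We show what remains true for \emph{every} $\lambda>0$, for the classical bounded activations and any finite set of inputs. With high probability, over any horizon $T_N\to\infty$ with $\log T_N=o(N)$:
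\begin{itemize}
\item The finite network does at least as well as its limit: $F(\mu^N_t)\le F(\bar\mu_t)+o(1)$ for all $t\le T_N$.
\item One number, the final risk, controls the error along the whole run:
\[
\sup_{t\le T_N}\Delta^N_t\le o(1)+C\big(F(\bar\mu_\infty)-F(\mu^N_{T_N})\big)_+^\beta .
\]
\item If $\bar\mu_\infty$ is a local minimum, then $\sup_{t\le T_N}\Delta^N_t=o(1)$.
\end{itemize}
This is Theorem~\ref{thm:main}. The existence of the limit $\bar\mu_\infty$ is proved along the way.

The proof has two parts. The main one is deterministic (Theorem~\ref{thm:loj}). Suppose each neuron follows the gradient flow up to a force of size $\eps$, for an arbitrarily long time. Then the risk can rise by at most a power of $\eps$, and the weights can move only if the risk drops. The constants do not depend on the width. The second part shows that SGD is such a forced flow for exponentially many steps (Proposition~\ref{prop:sgd}).

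\paragraph{Related works.}
Besides~\cite{GNS}, several works control noiseless training for long times under hypotheses on the mean-field trajectory. Chen, Rotskoff, Bruna and Vanden-Eijnden~\cite{CRBV} let $N\to\infty$ before $t\to\infty$. They assume that the flow converges and, in the regularized case, impose curvature conditions. Chizat~\cite{Chizat} treats homogeneous models with a nondegenerate sparse minimizer. Glasgow, Wu and Bruna~\cite{GWB} reach polynomial times under stability and local strong convexity assumptions. Glasgow and Bruna~\cite{GB} bound the prediction error uniformly in time when the square root of the unregularized excess loss is integrable along the flow. With added Langevin noise, uniform bounds follow from logarithmic Sobolev inequalities~\cite{CRW}. These results give much better rates than ours where they apply, and several allow continuous inputs. The first two statements above, in contrast, need no information about the trajectory.

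In a fixed dimension and without forcing, Theorem~\ref{thm:loj} reduces to the theorem of {\L}ojasiewicz~\cite{Loj}; for inexact gradients see~\cite{BLMP}. Those constants depend on the dimension, hence on the width. The ``improve or localize'' bound of~\cite{JNJ} is dimension-free but deteriorates with time. Viewing SGD as a forced flow is standard~\cite{Benaim}. The usual Lyapunov argument then needs the critical values to have empty interior, which fails here (Remark~\ref{rem:values}).

Analyticity alone cannot give Theorem~\ref{thm:loj}: Park and Pego~\cite{PP} construct a nonlocal gradient flow with cubic nonlinearity that does not converge. The idea of ruling out curves of equilibria with frozen mass fractions goes back to Andrews and Ball~\cite{AB}, who take it as a hypothesis. We verify it with Ax's theorem~\cite{Ax}. A width-independent bound on the number of distinct neurons at a stationary point appears in~\cite[Proposition~3.4]{TC}, under a nondegeneracy assumption.

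\medskip
Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:ext} treats decaying step sizes.

\paragraph{Notation.}
We write $|\cdot|$ for Euclidean norms, $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$, and $\W_p$ for the Wasserstein distances. The constants $C,c>0$ and $\beta\in(0,1]$ may change between occurrences. They may depend on $\sigma,\pi,\lambda,\alpha$ and the radii $R_0,R$ below, but never on $N$, $t$ or $\delta$.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

\begin{enumerate}[label=(A\arabic*),font=\bfseries]
\item\label{A1} $\sigma(z)=Q(e^{bz})$ for a complex rational function $Q$ and some $b\in\CC$. On $\R$, $\sigma$ is real and $|\sigma|,|\sigma'|\le B$.
\item\label{A2} The input takes finitely many values $\mathsf x_1,\dots,\mathsf x_n$, with probabilities $\pi_j>0$, and $|y|\le A$ almost surely.
\item\label{A3} $\mu_0$ is supported in $\overline B(0,R_0)$.
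\end{enumerate}
These hold throughout, $\lambda>0$ is arbitrary, and $N\ge\alpha(1+\lambda+B^2)$. Assumption~\ref{A1} covers $\tanh$, the logistic function, $\sin$ and $\cos$. Assumption~\ref{A2} covers sampling with replacement from any training set, and online learning on the Boolean cube with noisy labels. The data need not be in general position.

Define vectors of $\R^n$ by
\[
\phi(\theta)=\big(\sqrt{\pi_j}\,\sigma_*(\theta,\mathsf x_j)\big)_j,\qquad
Y=\big(\sqrt{\pi_j}\,\E[y\mid x=\mathsf x_j]\big)_j,\qquad r(\mu)=Y-\langle\phi,\mu\rangle .
\]
The regularized risk (up to an additive constant) and the potential felt by one neuron are
\[
F(\mu)=\tfrac12|r(\mu)|^2+\tfrac\lambda2\langle|\cdot|^2,\mu\rangle,\qquad
V_r(\theta)=\tfrac\lambda2|\theta|^2-r\cdot\phi(\theta).
\]
For compactly supported finite measures of any mass, expanding the square gives
\begin{equation}\label{eq:expand}
F(\nu)-F(\mu)=\langle V_{r(\mu)},\nu-\mu\rangle+\tfrac12|r(\nu)-r(\mu)|^2 .
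\end{equation}
The mean-field limit is $\bar\mu_t=(\Theta_t)_\#\mu_0$, where
\begin{equation}\label{eq:mf}
\dot\Theta_t=-\nabla V_{r(\bar\mu_t)}(\Theta_t),\qquad \Theta_0=\mathrm{id}.
\end{equation}

\subsection{A {\L}ojasiewicz inequality for the SGD dynamics}

Fix $R>0$ and let $\cK=\overline B(0,R)\subset\R^D$. Consider Lipschitz curves $t\mapsto X_t(\omega)\in\cK$, indexed measurably by a probability space $(\mathcal I,\sP)$ of neurons, with expectation $\sE$ and $L^2$ norm $\|\cdot\|$. Let $\nu_t$ be the law of $X_t$, and put $r_t=r(\nu_t)$ and $F_t=F(\nu_t)$. We call $X$ an \emph{$\eps$-path} if
\[
\big|\dot X_t(\omega)+\nabla V_{r_t}(X_t(\omega))\big|\le\eps\qquad\text{for every $\omega$ and almost every $t$.}
\]
Width $N$ corresponds to the uniform measure on $N$ points. The flow~\eqref{eq:mf} is a $0$-path indexed by $(\overline B(0,R_0),\mu_0)$.

\begin{theorem}\label{thm:loj}
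There are $C,\beta>0$, depending only on $\sigma,\pi,\lambda,R$, such that for every $\eps\ge0$, every $\eps$-path and all $s\le t$,
\begin{align}
F_t&\le F_s+C\eps^\beta,\label{eq:noclimb}\\
\|X_t-X_s\|&\le C\big(\eps+(F_s-F_t)_+\big)^\beta.\label{eq:disp}
\end{align}
\end{theorem}

\begin{remark}\label{rem:values}
The energy identity alone gives $F_t\le F_s+\eps^2(t-s)/4$. The usual way to remove the factor $t-s$ is a gradient inequality $|F-F_*|^{1-\beta}\le C\|\nabla F\|$ near each equilibrium, and this is false at infinite width. Take $\sigma=\tanh$, one data point $x=y=1$, and $\lambda<1$. Minimizing $F(p\delta_\theta+(1-p)\delta_0)$ over $\theta$ gives an equilibrium for each $p\in(0,1]$, and the risks of these equilibria fill an interval.

Some restriction such as~\ref{A2} is needed in~\eqref{eq:disp}. For rotation-invariant data, an $\eps$-path can slowly rotate an equilibrium at constant risk.
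\end{remark}

The case $\eps=0$ supplies the limit with which we compare SGD.

\begin{corollary}\label{cor:limit}
The flow $\bar\mu_t$ converges to a measure $\bar\mu_\infty$ carried by finitely many critical points of $V_\infty:=V_{r(\bar\mu_\infty)}$. The gap $\cE(t)=F(\bar\mu_t)-F(\bar\mu_\infty)$ decreases to $0$, and $\W_1(\bar\mu_t,\bar\mu_\infty)\le C\cE(t)^\beta$.
\end{corollary}

For a confidence parameter $\delta\in(0,1)$, set
\[
\Lambda_t=\frac{\log\big((2+t)/\delta\big)}{N}.
\]

\begin{proposition}\label{prop:sgd}
There is $R$, independent of $N$, such that the neurons of~\eqref{eq:sgd} and~\eqref{eq:mf} stay in $\cK$. Moreover, there are curves $X^1,\dots,X^N$ in $\cK$, with $X^i_0=\theta^i_0$, for which the following holds with probability at least $1-\delta$. For every $t$ with $\Lambda_t\le1$, and with $\eps=C\Lambda_t^{1/(D+1)}$, the family $X$ is an $\eps$-path on $[0,t]$ and
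\[
\max_i\sup_{s\le t}\big|X^i_s-\theta^i_{\lfloor s/\gamma\rfloor}\big|\le\eps,\qquad \W_1(\mu^N_0,\mu_0)\le\eps .
\]
\end{proposition}

\subsection{Concentration around the mean-field limit}

We call $\bar\mu_\infty$ \emph{stable} if each of its atoms is a local minimum of $V_\infty$. Degenerate minima are allowed. The errors below are expressed through
\[
\Psi(u)=C\Big(u+\cE\big(c\log_+(1/u)\big)\Big)^\beta ,
\]
a nondecreasing function that tends to $0$ as $u\to0$.

\begin{theorem}\label{thm:main}
There are $C,c,\beta>0$, depending on $\mu_0$ only through $R_0$, such that with probability at least $1-\delta$, simultaneously for all $t\ge0$,
\begin{align}
F(\mu^N_t)&\le F(\bar\mu_t)+\Psi(\Lambda_t),\label{eq:risk}\\
\sup_{s\le t}\Delta^N_s&\le\Psi(\Lambda_t)+C\big(F(\bar\mu_\infty)-F(\mu^N_t)\big)_+^\beta.\label{eq:conc}
\end{align}
If $\bar\mu_\infty$ is stable, then~\eqref{eq:conc} holds without its last term, with $C$ now depending on $\mu_0$.
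\end{theorem}

Since $F$ is $\W_1$-Lipschitz on probability measures on $\cK$, this gives an exact criterion.

\begin{corollary}
Let $T_N\to\infty$ with $\log T_N=o(N)$. Then $\sup_{t\le T_N}\Delta^N_t\to0$ in probability if and only if $F(\mu^N_{T_N})\to F(\bar\mu_\infty)$ in probability.
\end{corollary}

\begin{remark}\label{rem:example}
The last term in~\eqref{eq:conc} cannot be dropped in general. Let $\sigma=\tanh$ and $\lambda<1$. Give the input $(1,0)$ probability $1/2$ and label $1+L$. Give each of $(1,\pm1)$ probability $1/4$ and label $1-L$. The function $f(\theta)=F(\delta_\theta)$ is even in $w_2$. On $\{w_2=0\}$ it has a minimizer $\theta_*$ with $a,w_1>0$ that does not depend on $L$. At this point,
\[
\partial^2_{w_2}f=\lambda+\tfrac12a^2\sigma'(w_1)^2+\tfrac12\big(L-1+a\sigma(w_1)\big)a\sigma''(w_1)<0\qquad\text{for large }L.
\]
Take $\mu_0=\delta_{\theta_*}$. Then $\bar\mu_t$ is constant, while all neurons coincide and run SGD on $f$. In a small ball around $\theta_*$ we have $w_2\,\partial_{w_2}f\le0$, and each increment of $w_2$ has conditional second moment at least $c\gamma^2$. Hence $w_2^2-c\gamma^2k$ is a submartingale until the exit from the ball, which takes $O(N^2)$ steps on average. So $\sup_{t\le N^2}\Delta^N_t$ does not tend to $0$.
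\end{remark}

The next result gives conditions for stability and for a polynomial rate.

\begin{proposition}\label{prop:stable}
\begin{enumerate}[label=\normalfont(\roman*)]
\item $\bar\mu_\infty$ is stable if and only if it is a local minimizer of $F$ for $\W_\infty$.
\item If $\mu_0$ has a density, then $\nabla^2V_\infty\succeq0$ at every atom of $\bar\mu_\infty$. In particular, $\bar\mu_\infty$ is stable unless one of these Hessians is singular.
\item If $\mu_0$ has a bounded density and all critical points of $V_\infty$ are nondegenerate, then $\cE(t)\le Ce^{-ct}$. Hence, with probability at least $1-\delta$ and with constants depending on $\mu_0$,
\[
\sup_{s\le t}\Delta^N_s\le C\bigg(\frac{\log((2+t)/\delta)}{N}\bigg)^\beta\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{proposition}

We do not prove that the condition in (ii) holds for almost every choice of labels. The exponents $\beta$ are not explicit and depend on the data; in particular, we do not claim the rate $N^{-1/2}$ obtained for predictions in~\cite{GNS}.

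\paragraph{Application to the network output.}
On $\cK$, the map $\sigma_*(\cdot,x)$ is $C(1+|x|)$-Lipschitz. Therefore
\[
\big|\hat y_{\theta_{\lfloor t/\gamma\rfloor}}(x)-\langle\sigma_*(\cdot,x),\bar\mu_t\rangle\big|\le C(1+|x|)\,\Delta^N_t
\]
for every $x\in\R^d$, including inputs never seen in training.

\section{Proofs}\label{sec:proofs}

\subsection{Near-critical points}

For $p\in[0,1]^k$ and $\zeta\in\cK^k$, write $r_p(\zeta)$ and $F_p(\zeta)$ for the values of $r$ and $F$ at $\sum_ip_i\delta_{\zeta_i}$, and put
\[
G_p(\zeta)=\big(\nabla V_{r_p(\zeta)}(\zeta_i)\big)_{i\le k}.
\]
Since $\nabla_{\zeta_i}F_p=p_i\nabla V_{r_p(\zeta)}(\zeta_i)$, we have $|\nabla F_p|\le|G_p|$. Let $\cB\subset\R^n$ be a closed ball containing $r(\mu)$ for every probability measure $\mu$ on $\cK$.

\emph{Definable} means definable in the o-minimal structure $\R_{\rm an}$, which contains all analytic functions restricted to compact boxes. We use the following standard facts~\cite{vdD,vdDM}.
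\begin{itemize}
\item An infinite definable set contains a nonconstant analytic arc. The sets of a definable family have a bounded number of connected components.
\item Definable maps have definable sections. A definable function of one variable is piecewise $C^1$ and monotone, with a bounded number of pieces in families.
\item A definable function is continuous on a relatively open dense subset of its domain. A nowhere dense definable subset of a nonempty definable set has smaller dimension.
\item A definable $h:(0,1]\to\R_+$ either vanishes near $0$ or is asymptotic to $c\eta^\kappa$ as $\eta\to0$, for some $\kappa\in\mathbb Q$. A continuous definable $H\ge0$ on a compact set, with nonempty zero set, satisfies $\dist(\cdot,H^{-1}(0))\le CH^\beta$.
\end{itemize}
We also use Ax's theorem~\cite{Ax}: if $l\ge1$ analytic germs $u_1,\dots,u_l$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\CC(u_1,\dots,u_l,e^{u_1},\dots,e^{u_l})$ has transcendence degree at least $l+1$ over $\CC$.

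The proof of Theorem~\ref{thm:loj} uses nothing about $\phi$ except analyticity and the next lemma.

\begin{lemma}\label{lem:finite}
For all $Y\in\R^n$, $k\ge1$ and $p\in[0,1]^k$, the map $G_p$ has finitely many zeros in $\cK^k$. In particular, taking $k=1$, $p=0$ and $Y=r$, every $V_r$ has finitely many critical points in $\cK$.
\end{lemma}

\begin{proof}
Otherwise the zero set contains a nonconstant analytic arc $\zeta_i=(a_i,w_i)$, $i\le k$. We work with meromorphic germs at a point of the arc. Let $u_{ij}=b\,w_i\cdot\mathsf x_j$, and let $\mathbb F$ be the field generated over $\CC$ by the $e^{u_{ij}}$. By~\ref{A1}, $\mathbb F$ contains $\sigma(w_i\cdot\mathsf x_j)$ and $\sigma'(w_i\cdot\mathsf x_j)$. With $s_i=(\sqrt{\pi_j}\,\sigma(w_i\cdot\mathsf x_j))_j$ and $r=r_p(\zeta)$, the equation $G_p=0$ reads
\[
\lambda a_i=r\cdot s_i,\qquad \lambda w_i=a_i\sum_j\sqrt{\pi_j}\,r_j\,\sigma'(w_i\cdot\mathsf x_j)\,\mathsf x_j .
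\]
The first equation gives $(I+\lambda^{-1}\sum_ip_is_is_i^\top)\,r=Y$. The matrix is positive definite along the arc, so the entries of $r$ lie in $\mathbb F$. Then so do the $a_i$, the entries of the $w_i$, and the $u_{ij}$.

Choose among the $u_{ij}$ a maximal family $u_1,\dots,u_l$ that is linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb F$ is algebraic over $\CC(e^{u_1},\dots,e^{u_l})$, so its transcendence degree is at most $l$. As $\mathbb F$ contains $u_1,\dots,u_l$, Ax's theorem forces $l=0$. Thus $\mathbb F=\CC$ and the arc is constant, a contradiction.
\end{proof}

Define the near-critical sets
\[
Z(r,\eta)=\{\theta\in\cK:|\nabla V_r(\theta)|\le\eta\},\qquad Z_p(\eta)=\{\zeta\in\cK^k:|G_p(\zeta)|\le\eta\}.
\]
Part (ii) below is a quantitative Sard estimate in the spirit of~\cite{Yomdin}.

\begin{lemma}\label{lem:tame}
There are integers $m,m'\ge1$ and constants $C_0>0$, $\kappa\in(0,1]$ such that for all $r\in\cB$, $k\le m$, $p\in[0,1]^k$ and $\eta\ge0$:
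\begin{enumerate}[label=\normalfont(\roman*)]
\item $Z(r,\eta)$ has at most $m$ connected components and $Z_p(\eta)$ has at most $m'$. Each has diameter at most $C_0\eta^\kappa$.
\item $V_r(Z(r,\eta))$ and $F_p(Z_p(\eta))$ have Lebesgue measure at most $C_0\eta^{1+\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Definability gives first $m$ and then $m'$. We treat $Z_p$ for a fixed $k$; the proof for $Z(r,\eta)$ is the same.

Let $h(\eta)$ be the supremum, over $p$, of the lengths of the intervals contained in a coordinate projection of $Z_p(\eta)$. This function is definable, bounded and nondecreasing. If $h(0+)>0$, compactness gives a $p$ for which some projection of $Z_p(0)$ contains a nontrivial interval. This contradicts Lemma~\ref{lem:finite}. Hence $h(\eta)\le C\eta^\kappa$. Connected sets project onto intervals, so (i) follows.

For (ii), choose definably $\zeta(v)\in Z_p(\eta)$ with $F_p(\zeta(v))=v$. Up to finitely many points, $F_p(Z_p(\eta))$ is a union of boundedly many intervals on which $\zeta$ is $C^1$ with monotone coordinates. By (i), each of these arcs has length at most $C\eta^\kappa$. Since $1=\nabla F_p\cdot\zeta'\le\eta|\zeta'|$, each interval has length at most $C\eta^{1+\kappa}$.
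\end{proof}

Next we treat one neuron in a frozen potential. Put $K=1+1/\kappa\ge2$.

\begin{lemma}\label{lem:one}
There are $c_0,C>0$ with the following property. If $r\in\cB$ and a Lipschitz curve $x:[s,t]\to\cK$ satisfies $|\dot x+\nabla V_r(x)|\le\eta$ almost everywhere, then
\[
V_r(x_t)+c_0|x_t-x_s|^K\le V_r(x_s)+C\eta .
\]
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. We have $\frac{d}{du}V_r(x_u)\le-|\nabla V_r|(|\nabla V_r|-\eta)$, so $V_r(x_u)$ decreases while $x_u\notin Z(r,\eta)$. If $V_r(x_t)>V_r(x_s)$, the last passage through each intermediate level therefore occurs in $Z(r,\eta)$. By Lemma~\ref{lem:tame}(ii), $V_r(x_t)-V_r(x_s)\le C_0\eta$. The same bound holds on every subinterval.

Let $\ell=|x_t-x_s|>0$ and $g=(\ell/2mC_0)^{1/\kappa}$. If $g<2\eta$, then $\ell^K\le C\eta$ and we are done. Suppose $g\ge2\eta$. The distances from $x_s$ to points of $Z(r,g)$ fill at most $m$ intervals, of total length at most $\ell/2$. So the curve crosses an open shell around $x_s$, of thickness at least $\ell/(2m+2)$, that misses $Z(r,g)$. During the crossing, $\frac{d}{du}V_r(x_u)\le-g|\dot x_u|/3$, so $V_r$ drops by at least $c\,\ell^K$. Before and after the crossing it rises by at most $C_0\eta$.
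\end{proof}

Finally we sort the residuals according to which critical points of $V_r$ have collided. We set $\dist(\cdot,\emptyset)=1$.

\begin{lemma}\label{lem:strata}
There are compact definable sets $\cB=S_0\supset S_1\supset\dots\supset S_{n+1}=\emptyset$ and constants $c_1,L_1>0$ with the following property. If $\rho\in(0,1]$, $r\in S_j$ and $\dist(r,S_{j+1})\ge\rho$, then distinct critical points of $V_r$ in $\cK$ are at least $c_1\rho^{L_1}$ apart.
\end{lemma}

\begin{proof}
Let $\sep(r)$ be the minimum of $1$ and the distances between distinct points of $Z(r,0)$. It is definable, and positive by Lemma~\ref{lem:finite}. Let $S_{j+1}$ be the set of limits of sequences in $S_j$ along which $\sep\to0$. It is closed and definable. It avoids the continuity points of $\sep|_{S_j}$, so it is nowhere dense in $S_j$. The dimension drops at each step, whence $S_{n+1}=\emptyset$.

By compactness, the infimum of $\sep$ over $\{r\in S_j:\dist(r,S_{j+1})\ge\rho\}$ is positive (take it to be $1$ if this set is empty). It is definable and monotone in $\rho$, hence at least $c_1\rho^{L_1}$.
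\end{proof}

\subsection{Proof of Theorem~\ref{thm:loj}}

The idea is as follows. While the risk is not decreasing, the neurons sit in a few clusters near critical points of $V_{r_t}$. If the cluster masses are frozen, Lemma~\ref{lem:tame} prevents any motion. Mass can pass between clusters only downhill, which lowers the risk. A cluster may also split into smaller ones; we handle this by induction on the strata of Lemma~\ref{lem:strata}.

\subsubsection{Reduction to a statement about sequences}

To avoid tracking exponents we use Robinson's asymptotic numbers~\cite{LR}, in the following elementary form. Fix a positive sequence $\tau_\upsilon\to0$ and a nonprincipal ultrafilter on the indices $\upsilon\in\mathbb N$. Paths, times, points and numbers are now sequences indexed by $\upsilon$, and a relation holds if it holds on a set of indices in the ultrafilter. Constants do not depend on $\upsilon$.

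A quantity $x$ is \emph{negligible} if $|x|\le\tau^c$ for some constant $c>0$. A positive quantity that is not negligible is \emph{appreciable}. We write $x\approx y$ if $x-y$ is negligible, and $x\lesssim y$ if $(x-y)_+$ is negligible. Finite sums, constant multiples and fixed positive powers of negligible quantities are negligible. Finite products, minima and fixed positive powers of appreciable quantities are appreciable. Positive constants are appreciable, and any negligible quantity is smaller than any appreciable one.

\begin{lemma}\label{lem:key}
Let $X$ be an $\eps$-path on $[0,T]$ with $\eps\approx0$ and $\min_tF_t\gtrsim F_0$. Then
\[
\max_{t\le T}\big(|r_t-r_0|+|F_t-F_0|\big)\approx0 .
\]
\end{lemma}

We first deduce the theorem, and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:loj}]
Suppose~\eqref{eq:noclimb} fails for all constants. For each $\upsilon$ there is then a path with $h:=F_t-F_s>\upsilon\,\eps^{1/\upsilon}$. Put $\tau=(h/\upsilon)^\upsilon$. Since $h$ is bounded, $\tau\to0$. Also $\eps\le\tau$ is negligible, and $h\ge\tau^{1/\upsilon}$ is appreciable. Starting the path from a minimizer of $F$ on $[s,t]$ contradicts Lemma~\ref{lem:key}.

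Suppose~\eqref{eq:disp} fails for all constants. The same construction gives paths with $\eps\approx0$, $F_t\gtrsim F_s$, and $\|X_t-X_s\|$ appreciable. By~\eqref{eq:noclimb}, $\min_{[s,t]}F\gtrsim F_t\gtrsim F_s$. Lemma~\ref{lem:key} then gives $F_t\approx F_s$ and $\max_{u\in[s,t]}|r_u-r_s|\approx0$. So Lemma~\ref{lem:one} applies to every neuron, with $r=r_s$ and a common negligible $\eta$. Together with~\eqref{eq:expand} it gives
\[
c_0\,\sE|X_t-X_s|^K\lesssim\langle V_{r_s},\nu_s-\nu_t\rangle=F_s-F_t+\tfrac12|r_t-r_s|^2\approx0 ,
\]
a contradiction. The left sides of~\eqref{eq:noclimb} and~\eqref{eq:disp} are bounded, so one pair $(C,\beta)$ serves for both.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
The flow stays in a fixed ball (see Section~\ref{sec:sgd}), and $F(\bar\mu_t)\ge0$ is nonincreasing. By~\eqref{eq:disp}, $\Theta_t$ is Cauchy in $L^2(\mu_0)$ and $\|\Theta_t-\Theta_\infty\|\le C\cE(t)^\beta$. Since $\int_0^\infty\|\dot\Theta_t\|^2dt<\infty$, we get $\nabla V_\infty(\Theta_\infty)=0$ almost surely. Lemma~\ref{lem:finite} completes the proof.
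\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:key}}

Put $e_t=\|\nabla V_{r_t}(X_t)\|$. The neurons have bounded speed, so $r_t$, $F_t$ and $e_t$ are $C$-Lipschitz in time. For almost every $t$,
\begin{equation}\label{eq:dissip}
\dot F_t=\sE\big[\nabla V_{r_t}(X_t)\cdot\dot X_t\big]\le-e_t(e_t-\eps).
\end{equation}
The \emph{depth} of $r\in\cB$ is the largest $j$ with $\dist(r,S_j)\approx0$. We argue by induction on the depth $j$ of $r_0$. Assume the lemma for all paths whose initial residual has smaller depth; for $j=0$ this assumes nothing. Suppose, for a contradiction, that the maximum in the lemma is appreciable.

\paragraph{Step 1: choice of scales.}
Call $\theta\in\cK$ \emph{almost critical} for $r$ if $\nabla V_r(\theta)\approx0$. The number $\rho=\frac12\min(1,\dist(r_0,S_{j+1}))$ is appreciable, and so is $\ell=c_1\rho^{L_1}/2$. Every $r\in\cB$ with $|r-r_0|\le\rho/2$ has depth at most $j$. For such $r$,
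\begin{equation}\label{eq:dichotomy}
\text{if $r$ has depth $j$ and $\theta,\theta'$ are almost critical for $r$, then }\ \theta\approx\theta'\ \text{ or }\ |\theta-\theta'|\ge\ell .
\end{equation}
Indeed, $H=\dist(r,S_j)+|\nabla V_r(\theta)|+|\nabla V_r(\theta')|$ is continuous and definable on $\cB\times\cK^2$, and it is negligible at our triple. The triple is therefore negligibly close to a zero of $H$, to which Lemma~\ref{lem:strata} applies.

Take a maximal family $z_1,\dots,z_k$ of almost critical points for $r_0$ whose mutual distances are appreciable. By Lemma~\ref{lem:tame}(i), $k\le m$. By~\eqref{eq:dichotomy}, these points are $\ell$-separated. For a large constant $C_*$, set
\[
v=\tfrac12c_0(\ell/2)^K,\qquad \rho_1=\min(\ell/8,\,v/C_*),\qquad U_i=\overline B(z_i,\rho_1)\cap\cK .
\]
Let $O$ be the set of points of $\cK$ at distance at least $\rho_1/2$ from every $z_i$. By maximality of the family, $g=\min(1,\inf_O|\nabla V_{r_0}|)$ is appreciable.

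Choose an appreciable $\chi\le\min(\rho/2,\,g/C_*,\,v/C_*)$ that is smaller than the maximum in the lemma. Shorten the path so that $T$ is the first time at which $|r_t-r_0|+|F_t-F_0|=\chi$. For $C_*$ large,
\begin{equation}\label{eq:outside}
|\nabla V_{r_t}|\ge g/2\quad\text{on $O$, for all }t\le T.
\end{equation}

\paragraph{Step 2: mass moves downhill.}
Suppose a neuron visits $U_i$ and later $U_{i'}$, with $i'\ne i$. These sets are at least $\ell/2$ apart. Lemma~\ref{lem:one}, with $r=r_0$ and $\eta=\eps+C\chi$, gives
\[
V_{r_0}(z_{i'})\le V_{r_0}(z_i)-2v+C(\rho_1+\chi).
\]
For $C_*$ large, it follows that
\begin{equation}\label{eq:downhill}
V_{r_t}(\theta')\le V_{r_t}(\theta)-v\qquad\text{for all }\theta\in U_i,\ \theta'\in U_{i'},\ t\le T .
\end{equation}
Let the \emph{type} $\iota_t$ of a neuron be the index of the last $U_i$ it visited in $[0,t]$, or $0$ if there is none. By~\eqref{eq:downhill}, a neuron never returns to a former type, so it changes type at most $m$ times. Let $q(t)$ be the $\sP$-average number of changes in $(0,t]$. Then $q$ is nondecreasing and right-continuous, $0=q(0)\le q\le m$, and
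\begin{equation}\label{eq:q}
\sP(\iota_s\ne\iota_t)\le q(t)-q(s)\le m\,\sP(\iota_s\ne\iota_t)\qquad(s\le t).
\end{equation}

\paragraph{Step 3: comparison of good times.}
Call $t$ \emph{good} if $r_t$ has depth $j$ and $e_t\approx0$. At a good time, Chebyshev's inequality shows that all but a negligible fraction of the neurons lie in $Z=Z(r_t,\sqrt{e_t}+\tau)$. By~\eqref{eq:outside}, $Z$ misses $O$. A neuron that changes type at time $t>0$ lies in $O$ at that time, so
\begin{equation}\label{eq:nojump}
q(t)\approx q(t-).
\end{equation}
By~\eqref{eq:dichotomy}, each $Z\cap U_i$ has negligible diameter. Let $J_t$ be the set of $i$ for which it is nonempty. For $i\in J_t$, pick $\zeta_i(t)\in Z\cap U_i$ and put $p_i(t)=\sP(\iota_t=i)$. Then $\sP(\iota_t\notin J_t)\approx0$, and
\begin{equation}\label{eq:atomic}
r_t\approx r_{p(t)}(\zeta(t)),\qquad F_t\approx F_{p(t)}(\zeta(t)),\qquad G_{p(t)}(\zeta(t))\approx0 .
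\end{equation}

Let $M_0=2^mm'$. We claim that if $t_0<\dots<t_{M_0}$ are good and $q(t_{M_0})-q(t_0)\le\eta\le1$, then two of these times, $s<t$, satisfy
\begin{equation}\label{eq:compare}
|r_t-r_s|\lesssim C\eta^\kappa,\qquad F_t-F_s\lesssim C\eta^{1+\kappa}-\frac vm\big(q(t)-q(s)\big).
\end{equation}
At least $m'+1$ of the times share the same set $J$. Let $p^0$ be the mass vector at one of them. By~\eqref{eq:q}, the mass vectors at the others are within $2\eta$ of $p^0$. By~\eqref{eq:atomic}, the corresponding $\zeta$ all lie in $Z_{p^0}(\eta')$, for some $\eta'$ with $\eta\le\eta'\lesssim C\eta$. Two of them, $\zeta(s)$ and $\zeta(t)$, lie in the same component. That component is also a connected subset of $Z_{p(s)}(C\eta')$. Lemma~\ref{lem:tame} gives
\[
|\zeta(t)-\zeta(s)|\lesssim C\eta^\kappa,\qquad \big|F_{p(s)}(\zeta(t))-F_{p(s)}(\zeta(s))\big|\lesssim C\eta^{1+\kappa}.
\]
With~\eqref{eq:atomic}, this proves the first bound in~\eqref{eq:compare}. For the second, \eqref{eq:expand} and~\eqref{eq:downhill} give
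\begin{align*}
F_{p(s)}(\zeta(t))-F_{p(t)}(\zeta(t))
&\gtrsim\sum_{i\in J}\big(p_i(s)-p_i(t)\big)V_{r_t}(\zeta_i(t))\\
&\approx\sE\Big[\big(V_{r_t}(\zeta_{\iota_s}(t))-V_{r_t}(\zeta_{\iota_t}(t))\big)\mathbf 1_{\{\iota_s,\iota_t\in J\}}\Big]
\gtrsim v\,\sP(\iota_s\ne\iota_t).
\end{align*}
Combining the last two displays with~\eqref{eq:q} and~\eqref{eq:atomic} proves the claim.

\paragraph{Step 4: the risk does not rise.}
Suppose $h=\max_tF_t-F_0$ is appreciable, and let the maximum be attained at $T'$. For a level $f\in[F_0,F_0+h/2]$, let $t(f)$ be the last time in $[0,T']$ at which $F_t=f$. This is strictly increasing in $f$.

Each $t(f)$ is good. Indeed, the path on $[t(f),T']$ satisfies the hypothesis of the lemma but not its conclusion. By the induction hypothesis, $r_{t(f)}$ has depth $j$. Also $e_{t(f)}\le\eps$, since otherwise $F$ would decrease just after $t(f)$, by~\eqref{eq:dissip}.

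Given an integer $M\ge m$, take $MM_0+1$ equally spaced levels from $F_0$ to $F_0+h/2$. Their times form $M$ consecutive blocks of $M_0$ intervals. On one block, $q$ increases by at most $m/M$. Then~\eqref{eq:compare} gives
\[
\frac{h}{2MM_0}\lesssim CM^{-1-\kappa}.
\]
Let $M\ge m$ be the smallest integer with $CM^{-\kappa}\le h/(4M_0)$. Then $1/M$ is appreciable and yet $h/M\approx0$, a contradiction. Hence $\max_t|F_t-F_0|\approx0$, and so $|r_T-r_0|\approx\chi$.

\paragraph{Step 5: the residual does not move.}
Now let $T'$ be the first time at which $|r_t-r_0|=\chi/2$. Every $t\le T'$ is good. First, the path on $[t,T]$ satisfies the hypothesis of the lemma but not its conclusion, so $r_t$ has depth $j$. Second, $T-t\ge c\chi$. If $e_t$ were appreciable, then by~\eqref{eq:dissip} $F$ would drop appreciably on $[t,t+c\min(e_t,\chi)]$, contrary to Step~4.

Suppose $q(T')$ is appreciable. Take an appreciable $\eta\le\min(1,q(T'))/(M_0+1)$, and let $t_l$ be the first time at which $q\ge l\eta$, for $0\le l\le M_0$. By~\eqref{eq:nojump}, $q(t_l)\approx l\eta$, so these times are distinct. By~\eqref{eq:compare}, two of them satisfy
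\[
0\approx F_t-F_s\lesssim C\eta^{1+\kappa}-v\eta/m .
\]
This is false if $\eta$ is also chosen with $C\eta^\kappa\le v/(2m)$. Hence $q(T')\approx0$.

Finally, let $t_l$ be the first time at which $|r_t-r_0|=l\chi/(2M_0)$, for $0\le l\le M_0$. Applying~\eqref{eq:compare} with $\eta=q(T')$ gives $\chi/(2M_0)\approx0$. But $\chi$ is appreciable. This contradiction proves the lemma.\qed

\subsection{SGD dynamics}\label{sec:sgd}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
\emph{Localization.} Let $a_k\in\R^N$ collect the outer weights, and let $s=(\sigma(w^i_k\cdot x_{k+1}))_i$. Then
\[
a_{k+1}=\big[(1-\gamma\lambda)I-\gamma\,ss^\top/N\big]a_k+\gamma\,y_{k+1}s .
\]
The matrix is symmetric, with spectrum in $[0,1-\gamma\lambda]$. Hence $|a_k|/\sqrt N\le\max(R_0,AB/\lambda)$, and the prediction errors are bounded. Then~\eqref{eq:sgd} gives $|a^i_{k+1}|\le(1-\gamma\lambda)|a^i_k|+C\gamma$, so the $a^i_k$ are bounded. The same recursion then holds for $|w^i_k|$.

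Equation~\eqref{eq:mf} is locally well posed in the supremum norm on $\overline B(0,R_0)$. Since $F(\bar\mu_t)$ decreases, $r(\bar\mu_t)$ is bounded. The same two steps bound $\Theta_t$ for all time.

\emph{Removing the noise.} Let $\mathsf r_k$ be the residual at step $k$. If $x_{k+1}=\mathsf x_j$, put
\[
\xi_{k+1}=\pi_j^{-1/2}\big(y_{k+1}-\hat y_{\theta_k}(\mathsf x_j)\big)\mathbf e_j-\mathsf r_k ,
\]
where $\mathbf e_j$ is the $j$th basis vector of $\R^n$. These are bounded martingale differences, common to all neurons, and
\[
\theta^i_{k+1}=\theta^i_k-\gamma\nabla V_{\mathsf r_k}(\theta^i_k)+\gamma\,\Gamma^i_k\,\xi_{k+1},\qquad \Gamma^i_k=D\phi(\theta^i_k)^\top .
\]
Define $u_0=0$ and $u_{k+1}=(1-\gamma)u_k+\gamma\xi_{k+1}$. Set $X^i_{k\gamma}=\theta^i_k-\Gamma^i_ku_k$ and interpolate linearly. The $u_k$ are bounded, so $X^i$ stays in $\cK$ once $R$ is enlarged. A direct computation gives
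\[
X^i_{(k+1)\gamma}-X^i_{k\gamma}=-\gamma\nabla V_{\mathsf r_k}(\theta^i_k)+\gamma\,\Gamma^i_ku_k-(\Gamma^i_{k+1}-\Gamma^i_k)u_{k+1},
\]
and $|\Gamma^i_{k+1}-\Gamma^i_k|\le C\gamma$. So on $[0,t]$, $X$ is an $\eps$-path within distance $\eps$ of the iterates, for any
\[
\eps\ge C\Big(\gamma+\max_{k\le t/\gamma+1}|u_k|\Big).
\]

\emph{Deviation bounds.} The squared coefficients of $\xi_1,\dots,\xi_k$ in $u_k$ sum to at most $\gamma$. By Azuma's inequality and a union bound over $k$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:azuma}
|u_k|^2\le C\gamma\log\big((k+2)/\delta\big)\qquad\text{for all }k .
\end{equation}
For $k\le t/\gamma+1$ this is at most $C(\Lambda_t+\log(2N)/N)\le C\Lambda_t^{2/3}$, because $(\log2)/N\le\Lambda_t\le1$. By~\cite[Theorem~1]{FG}, $\E\,\W_1(\mu^N_0,\mu_0)\le CN^{-1/(D+1)}$. By McDiarmid's inequality, $\W_1(\mu^N_0,\mu_0)$ exceeds its mean by at most $C\sqrt{\Lambda_0}$, with probability at least $1-\delta/2$. Since $D+1\ge3$, the proposition follows.
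\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event of Proposition~\ref{prop:sgd} and fix $t$. We may assume $\Lambda_t\le1$, since otherwise the bounds are trivial. The law $\nu_s$ of $X_s$ is within $\eps$ of $\mu^N_s$ in $\W_1$, so it suffices to prove the bounds for $\nu_s$.

Couple $X_0$ optimally with $\mu_0$. Gr\"onwall's lemma gives $\W_1(\nu_s,\bar\mu_s)\le Ce^{Cs}\eps$ for $s\le t$. Put
\[
T=c\log(1/\Lambda_t),\qquad \eta=\Lambda_t^{1/(2D+2)}+\cE(T)^\beta ,
\]
with $\beta$ from Theorem~\ref{thm:loj}. Take $c$ small enough that $\W_1(\nu_s,\bar\mu_s)\le C\eta$ for $s\le\min(T,t)$. Any fixed multiple of a fixed positive power of $\eta$ is at most $\Psi(\Lambda_t)$, after adjusting the constants in $\Psi$. This settles the case $t\le T$.

Let $t>T$. By Corollary~\ref{cor:limit},
\begin{equation}\label{eq:atT}
\W_1(\nu_T,\bar\mu_\infty)+\sup_{s\ge T}\W_1(\bar\mu_s,\bar\mu_\infty)+|F_T-F(\bar\mu_\infty)|\le C\eta .
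\end{equation}
By~\eqref{eq:noclimb}, $F_t\le F(\bar\mu_\infty)+C\eta^\beta$, which proves~\eqref{eq:risk}. For $s\in[T,t]$, \eqref{eq:noclimb} also gives $F_s\ge F_t-C\eta^\beta$. Hence, by~\eqref{eq:disp},
\[
\W_1(\nu_s,\nu_T)\le C\Big(\eta^\beta+\big(F(\bar\mu_\infty)-F_t\big)_+\Big)^\beta .
\]
Together with~\eqref{eq:atT}, this proves~\eqref{eq:conc}.

Now let $\bar\mu_\infty$ be stable. It suffices to show that $F_t\ge F(\bar\mu_\infty)-C\eta$, and we may assume that $\eta$ is below a small constant. Choose $\rho>0$ such that $V_\infty\ge V_\infty(z)$ on $\overline B(z,\rho)$ for every atom $z$. Fix small constants $\rho_1<\rho/2$ and $\eta_1$. Let $t'\in[T,t]$ be maximal such that $|r_s-r(\bar\mu_\infty)|\le\eta_1$ on $[T,t']$.

A neuron in $\overline B(z,\rho_1)$ at time $T$ stays in $B(z,\rho)$ until $t'$. Otherwise Lemma~\ref{lem:one}, applied up to the exit time, would give $c_0(\rho/2)^K\le C(\rho_1+\eta_1+\eps)$, which is false for small $\rho_1,\eta_1,\eta$. Couple $X_T$ optimally with a random atom $Z$ of law $\bar\mu_\infty$. By~\eqref{eq:atT}, $\sP(|X_T-Z|>\rho_1)\le C\eta$. So~\eqref{eq:expand} gives
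\[
F_s-F(\bar\mu_\infty)\ge\sE\big[V_\infty(X_s)-V_\infty(Z)\big]\ge-C\eta\qquad(T\le s\le t').
\]
By~\eqref{eq:disp} and~\eqref{eq:atT}, $|r_{t'}-r(\bar\mu_\infty)|\le C\eta^\beta<\eta_1$. Hence $t'=t$, which finishes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Here constants may depend on $\mu_0$, and we write $V_t=V_{r(\bar\mu_t)}$.

\medskip\noindent(i) If $\bar\mu_\infty$ is stable and $\nu$ is close to it in $\W_\infty$, then $\langle V_\infty,\nu-\bar\mu_\infty\rangle\ge0$. By~\eqref{eq:expand}, $F(\nu)\ge F(\bar\mu_\infty)$. If it is not stable, some atom $z$ has arbitrarily close points $z'$ with $V_\infty(z')<V_\infty(z)$. Moving a small mass $p$ from $z$ to $z'$ changes $F$ by $p(V_\infty(z')-V_\infty(z))+O(p^2)<0$.

\medskip\noindent(ii) On $[s,\infty)$, every trajectory $x_t=\Theta_t(\theta)$ satisfies the hypothesis of Lemma~\ref{lem:one} for $V_\infty$, with a common $\eta_s\to0$. The lemma shows first that $V_\infty(x_t)$ converges, and then that $x_t$ converges.

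We now use a standard cone argument. Let $z$ be a critical point of $V_\infty$ whose Hessian $H$ has negative eigenvalues, all at most $-2h<0$. Let $\Pi$ be the orthogonal projection onto their eigenspaces. Choose $\rho$ small and $T_0$ large, so that $\nabla^2V_t$ is within $h/2$ of $H$ on $\overline B(z,\rho)$ for $t\ge T_0$. Let $\xi$ be the difference of two trajectories that stay in this ball during $[s,s+u]$, where $s\ge T_0$. Then $P=|\Pi\xi|^2-|\xi-\Pi\xi|^2$ satisfies
\[
\dot P\ge4h|\Pi\xi|^2-h|\xi|^2\ge hP .
\]
If $\xi_s=\Pi\xi_s$, it follows that $|\xi_s|\le2\rho e^{-hu/2}$. By Fubini's theorem, the positions at time $s$ of such trajectories form a set of volume at most $Ce^{-hu/2}$. The map $\Theta_s$ is injective, with Jacobian at least $e^{-Cs}$. Therefore
\begin{equation}\label{eq:cone}
\operatorname{vol}\big\{|\theta|\le R_0:\ \Theta_t(\theta)\in\overline B(z,\rho)\text{ for all }t\in[s,s+u]\big\}\le Ce^{Cs-hu/2}.
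\end{equation}
Let $u\to\infty$ and take the union over integers $s$. The trajectories that converge to $z$ start from a null set, so $z$ is not an atom.

\medskip\noindent(iii) Choose $\rho$ small and then $T_0\ge1$ large, so that the following hold for $t\ge T_0$. The balls of radius $\rho$ around the critical points of $V_\infty$ in $\cK$ are disjoint. Estimate~\eqref{eq:cone} holds at those that are not minima. The balls around the minima are forward invariant, and $V_t$ is $h$-strongly convex on them.

Outside all the balls, $|\nabla V_\infty|$ is bounded below on $\cK$. So, for $T_0$ large, a trajectory that is outside them at some time $t\ge T_0$ loses a fixed amount of $V_\infty$ within one time unit. By Lemma~\ref{lem:one}, it never regains more than half of this amount. Hence there is an integer $M$ such that no trajectory has more than $M$ such times that are $1$-separated.

Fix $L\ge2$ and $s\ge T_0$. Each trajectory spends one of the $M+1$ intervals $[L^ls,L^{l+1}s]$, $l=0,2,\dots,2M$, inside a single ball. For $L$ large, \eqref{eq:cone} shows that this ball surrounds a minimum, except on a set of mass at most $Ce^{-s}$. Thus the mass outside the balls around the minima at time $t$ is at most $Ce^{-ct}$. By~\eqref{eq:expand} and strong convexity,
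\[
\cE(t)\le\int\big(V_t(\Theta_t)-V_t(\Theta_\infty)\big)\,d\mu_0\le\frac1{2h}\|\nabla V_t(\Theta_t)\|^2+Ce^{-ct}=-\frac{\dot\cE(t)}{2h}+Ce^{-ct}.
\]
So $\cE$ decays exponentially, and $\Psi(u)\le Cu^\beta$ for $u\le1$. By (ii), $\bar\mu_\infty$ is stable, and Theorem~\ref{thm:main} applies.\qed

\section{Extension to decaying step sizes}\label{sec:ext}

Time enters the error $\Psi(\Lambda_t)$ only through the union bound~\eqref{eq:azuma}. A logarithmic decay of the step removes this dependence. In~\eqref{eq:sgd}, replace $\gamma$ by
\[
\gamma_k=\frac{\gamma}{\log(e+\gamma k)} .
\]
Put $t_k=\sum_{l<k}\gamma_l$, which tends to infinity. For $t_k\le t<t_{k+1}$, let $\mu^N_t$ be the empirical measure at step $k$.

\begin{theorem}
With these steps, Theorem~\ref{thm:main} holds with $\Lambda_t$ replaced by $\Lambda_0=\log(2/\delta)/N$. In particular, if $\bar\mu_\infty$ is stable, then with probability at least $1-\delta$,
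\[
\sup_{t\ge0}\W_1(\mu^N_t,\bar\mu_t)\le\Psi\Big(\frac{\log(2/\delta)}N\Big).
\]
Under the hypotheses of Proposition~\ref{prop:stable}\,{\rm(iii)}, the right side can be taken to be $C(\log(2/\delta)/N)^\beta$.
\end{theorem}

\begin{proof}
Repeat the construction of Section~\ref{sec:sgd} on the grid $(t_k)$, with $u_{k+1}=(1-\gamma_k)u_k+\gamma_k\xi_{k+1}$. Since $\gamma_k\le\gamma$, the deterministic estimates are unchanged.

Let $v_k$ be the sum of the squared coefficients in $u_k$, so that $v_0=0$ and $v_{k+1}=(1-\gamma_k)^2v_k+\gamma_k^2$. By the mean value theorem, $\gamma_k-\gamma_{k+1}\le\gamma_k^2/2$. If $v_k\le2\gamma_k$, then
\[
v_{k+1}\le2\gamma_k-\gamma_k^2\le2\gamma_{k+1}.
\]
So $v_k\le2\gamma_k$ for all $k$. Since $k+2\le(e+\gamma k)/\gamma$, the bound~\eqref{eq:azuma} becomes
\[
|u_k|^2\le C\gamma_k\log\frac{k+2}\delta\le C\gamma\Big(1+\log\frac1{\gamma\delta}\Big)\qquad\text{for all }k .
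\]
Thus, when $\Lambda_0\le1$, Proposition~\ref{prop:sgd} holds on $[0,\infty)$ with $\eps=C\Lambda_0^{1/(D+1)}$. The proof of Theorem~\ref{thm:main} uses nothing else about the algorithm.
\end{proof}

\end{document}
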